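# Estimation of KL Divergence: Optimal Minimax Rate without a Bounded Density Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler divergence $D(P\|Q)$ between two unknown distributions on $k$ symbols is to be estimated from $m$ samples of $P$ and $n$ samples of $Q$. The minimax quadratic risk is known when the density ratio is uniformly bounded. Here this constraint is replaced by an arbitrary convex constraint that is preserved by data processing and allows density ratios up to 2. The minimax risk is determined within a constant factor by an explicit functional of the tail of the density ratio. This holds for $m,n\ge k/\log k$, under a richness condition that is automatic when $m\ge k\log k$. One estimator, which knows neither $k$ nor the constraint, attains all of these rates. In particular, if the Rényi divergence of a finite order $\alpha>1$ is at most $\log f$, with $f\ge2$ and $n\ge kf/\log k$, the risk is of order $(\frac{k}{m\log k})^2+(\frac{kf}{n\log k})^{2-2/\alpha}+\frac{\log^2f}{m}+\frac fn$. The theorem of Bu, Zou, Liang and Veeravalli is recovered at $\alpha=\infty$.

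## I. Introduction

The Kullback–Leibler (KL) divergence is a standard way to compare two data sources, and it often has to be estimated from samples. Worst-case guarantees require some restriction on the sources. For large alphabets, the usual restriction is a uniform bound on the density ratio, which a single rare symbol can violate. This paper determines the risk under general restrictions.

Let $\mathcal M_k$ be the set of pairs $(P,Q)$ of distributions on $[k]$, $k\ge2$, with $P\ll Q$. We observe $m$ i.i.d. samples from $P$ and, independently, $n$ from $Q$. The target is $D=D(P\|Q)=\sum_iP_i\log r_i$, where $r_i=P_i/Q_i$. The minimax quadratic risk over $\mathcal C\subseteq\mathcal M_k$ is
$$R^*(\mathcal C)\triangleq\inf_{\hat D}\sup_{(P,Q)\in\mathcal C}\mathbb E[(\hat D-D)^2].$$
We write
$$\mathcal M_{k,f}\triangleq\{(P,Q):\max_ir_i\le f\},\qquad \mathcal M^\alpha_{k,f}\triangleq\{(P,Q):\mathbb E_P\,r^{\alpha-1}\le f^{\alpha-1}\}.$$
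The second set is the Rényi ball $\{D_\alpha(P\|Q)\le\log f\}$. It shrinks as $\alpha>1$ grows, and $\mathcal M^\infty_{k,f}\triangleq\mathcal M_{k,f}$.

**Definition 1.** A set $\mathcal C\subseteq\mathcal M_k$ is *stable* if it is convex, contains $\mathcal M_{k,2}$, and contains $(P\Gamma,Q\Gamma)$ for every $(P,Q)\in\mathcal C$ and every channel $\Gamma$ from $[k]$ to $[k]$.

For convex $\varphi$, any set $\{\sum_iQ_i\varphi(r_i)\le b\}$ that contains $\mathcal M_{k,2}$ is stable. Intersections of stable sets are stable.

### A. Notations

Logarithms are natural, and $\log_+x=0\vee\log x$. The relations $\lesssim,\gtrsim,\asymp$ hide universal constants, or constants that depend only on a displayed subscript. We set $r_i=0$ if $P_i=0$, and omit such symbols from sums weighted by $P$. Throughout,
$$\ell_i\triangleq\log_+r_i,\qquad \epsilon_m\triangleq\frac k{m\log k},\qquad \epsilon_n\triangleq\frac k{n\log k}.$$

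### B. Comparison to Related Problems

Bu, Zou, Liang and Veeravalli [1, Theorem 3] proved that
$$R^*(\mathcal M_{k,f})\asymp\Big(\frac k{m\log k}+\frac{kf}{n\log k}\Big)^2+\frac{\log^2f}m+\frac fn\tag{1}$$
when $m\gtrsim k/\log k$, $n\gtrsim kf/\log k$, $f\ge\log^2k$, $\log m\lesssim\log k$ and $\log^2n\lesssim k^{1-\varepsilon}$. Han, Jiao and Weissman [2] independently obtained this rate, under similar conditions, with an estimator that needs neither $k$ nor $f$. Guarantees for profile maximum likelihood [3], [4] also assume a bounded ratio. Remark 1 of [1] mentions Rényi constraints of finite order but does not analyze them, and we know of no published rate for them.

We use polynomial approximation and moment matching, as developed for nonsmooth functionals in [5] and for entropy in [6], [7]. Our comparison of Poisson mixtures follows [6], and inequality (20) is a coupling variant of the constrained risk inequality of [5]. Laguerre polynomials were used for entropy lower bounds in [8]. Our estimator corrects the digamma estimators of entropy (see [9]) and of KL divergence [10]. The variance terms, their lower bounds by tilting, and the use of a median parallel the instance-wise analysis of mean estimation in [11].

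### C. Summary of Main Results

For a pair $(P,Q)$, define
$$B(\epsilon)\triangleq\inf_{t>0}\big\{t\epsilon+\mathbb E_P\log_+(r/t)\big\},\tag{2}$$
$$V_m\triangleq\max\{\mathbb E_P[\ell h]:\ h\in[0,1]^k,\ \mathbb E_Ph^2\le1/m\},\tag{3}$$
$$W_n\triangleq\max\{\mathbb E_Q[rh]:\ h\in[0,1]^k,\ \mathbb E_Qh^2\le1/n\}.\tag{4}$$
The quantity $B(\epsilon)$ bounds how far the divergence can fall when mass $\epsilon$ is added to $Q$. The other two are truncated versions of $\sqrt{\mathbb E_P\ell^2/m}$ and $\sqrt{\mathbb E_Qr^2/n}$. Set
$$\rho(P,Q)\triangleq\frac k{m\log k}+B\Big(\frac k{n\log k}\Big)+\frac1{\sqrt m}+V_m+W_n.\tag{5}$$

**Theorem 1.** (a) *There is an estimator $\hat D_{\rm opt}$, computed from the samples alone, such that for all $k\ge2$, $m,n\ge1$ and $(P,Q)\in\mathcal M_k$,*
$$\mathbb E[(\hat D_{\rm opt}-D)^2]\lesssim\rho(P,Q)^2.\tag{6}$$

(b) *Let $\mathcal C$ be stable and $m,n\ge k/\log k$. Suppose that for some finite $\beta>1$,*
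$$\mathcal C\supseteq\mathcal M^\beta_{k,2}\cap\mathcal M_{k,\,2\vee(k\log k/m)}.\tag{7}$$
*Then*
$$R^*(\mathcal C)\asymp_\beta\sup_{(P,Q)\in\mathcal C}\rho(P,Q)^2.\tag{8}$$

Condition (7) is used only for the first term of (5). It holds for every stable set when $m\ge k\log k$. It also holds if $\mathcal C$ contains some $\mathcal M_{k,2}^\beta$, or if $\mathcal C$ contains $\mathcal M_{k,\log^2k}$, as in [1]. When $n\le m$ it can be dropped, because then $\epsilon_m\le2B(\epsilon_n)$ by Lemma 1 below.

The next two theorems evaluate (8).

**Theorem 2.** *Let $1<\alpha\le\infty$, $f\ge2$, $m\ge k/\log k$ and $n\ge kf/\log k$. If $\alpha=\infty$, assume also that $mf\ge k\log k$. Then*
$$R^*(\mathcal M^\alpha_{k,f})\asymp_\alpha\Big(\frac k{m\log k}\Big)^2+\Big(\frac{kf}{n\log k}\Big)^{2-2/\alpha}+\frac{\log^2f}m+\frac fn.\tag{9}$$
*The constants are universal in the range $\alpha\ge2$, $mf\ge k\log k$.*

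The risk is nonincreasing in $m$ and $n$, so the sample size conditions can be relaxed by constant factors. Hence the case $\alpha=\infty$ contains (1), without its upper restrictions on $m$ and $n$.

For every fixed finite $\alpha>1$, the risk vanishes if and only if $m\gg\frac k{\log k}\vee\log^2f$ and $n\gg\frac{kf}{\log k}$. Thus the sample complexity found in [1] persists under a Rényi bound of any order.

**Remark 1.** If $mf\ge k\log k$, the rate (1) itself holds on $\mathcal M^\alpha_{k,f}$ with $\alpha=4\vee\log k$, although the ratio is unbounded on this set. To see this, let $x=f\epsilon_n\le1$. If $x\ge k^{-4}$, then $x^{1-1/\alpha}\le e^4x$. Otherwise $x^{1-1/\alpha}\le\sqrt x/k\le\sqrt{f/n}$.

**Theorem 3.** *Let $\tau\ge1$ and $\mathcal L_k^\tau\triangleq\{(P,Q):\mathbb E_P\ell^\tau\le1\}$. If $m\ge k/\log k$ and $n\ge3k/\log k$, then*
$$R^*(\mathcal L^\tau_k)\asymp_\tau\Big(\frac k{m\log k}\Big)^2+\Big(\log\frac{n\log k}k\Big)^{2-2\tau}+\frac1m+\frac1{m^{2-2/\tau}}.\tag{10}$$

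## II. Minimax Quadratic Risk over Stable Sets

This section gives the steps that prove Theorem 1, with details in the appendices. We first record some properties of (2)–(4).

**Lemma 1.** *Let $m,n>0$ be real and $c\ge1$.*

(a) *$B$ is nondecreasing, $B(c\epsilon)\le cB(\epsilon)$, and for all $x_i\ge0$,*
$$\sum_iP_i\log(1+x_i/Q_i)\le B\Big(\sum_ix_i\Big).\tag{11}$$
*In particular, $B(\epsilon)\ge\log(1+\epsilon)$ and $D\le B(1)$.*

(b) *$V_{m/c}\le\sqrt c\,V_m$ and $W_{n/c}\le\sqrt c\,W_n$. If $m\ge1$, then $D\le\sqrt m\,V_m$.*

(c) *For some $t\ge0$, $\sqrt{\mathbb E_P(\ell\wedge t)^2/m}+\mathbb E_P(\ell-t)_+\le V_m$.*

(d) *$\sum_iP_i^2/(1+nQ_i)\le W_n^2$.*

*Proof.* See Appendix A. ∎

### A. Poisson Sampling

In the Poisson model with real parameters $m,n>0$, we observe mutually independent counts
$$M_i,M_i'\sim{\rm Poi}(\mu_i),\quad N_i,N_i'\sim{\rm Poi}(\lambda_i),\qquad\mu_i=mP_i,\quad\lambda_i=nQ_i.$$
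The usual return to fixed sample sizes relies on a known bound on $D$. The following lemma needs no such bound, and it also converts absolute error into quadratic risk.

**Lemma 2.** *Suppose that an estimator $\widetilde D$ in the Poisson model does not use $k$ and satisfies $\mathbb E|\widetilde D-D|\lesssim\rho(P,Q)$ for all $m,n>0$ and all pairs. Then Theorem 1(a) holds.*

*Proof.* See Appendix A, where $\hat D_{\rm opt}$ is built from the median of five copies of $\widetilde D$. ∎

### B. Minimax Lower Bound

**Proposition 1.** *Let $\mathcal C$ be stable and $m,n\ge k/\log k$. For every $(P,Q)\in\mathcal C$,*
$$\sqrt{R^*(\mathcal C)}\gtrsim B(\epsilon_n)+m^{-1/2}+V_m+W_n.$$
*If (7) holds, then also $\sqrt{R^*(\mathcal C)}\gtrsim_\beta\epsilon_m$.*

*Outline of Proof.* The last three terms come from two-point arguments. For $B(\epsilon_n)$, a channel cuts the high-ratio part of $(P,Q)$ into $k-1$ pieces. Each piece then receives a random extra $Q$-mass of order $1/(n\log k)$, drawn from one of two priors with matching moments. These priors have bounded $\beta$-th moments regardless of how many moments match. This also lets us apply them to $P$ inside a Rényi ball, which gives $\epsilon_m$. See Appendix B. ∎

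### C. Minimax Upper Bound via Optimal Estimator

We begin with an estimator of $\log\lambda$ from one Poisson count. Let $\psi$ be the digamma function and $L_d(x)=\sum_{l=0}^d\binom dl(-x)^l/l!$ the Laguerre polynomial. For integers $d,j\ge0$, put $g_d(j)\triangleq\psi(j+1)-c_d(j)$, where
$$c_d(j)\triangleq(-1)^jj!\sum_{l=j+1}^d\binom dl\frac1{l!}\int_0^\infty\frac{u^{l-1-j}e^{-u}}{L_d(-u)}\,du.\tag{12}$$
Thus $c_d(j)=0$ for $j\ge d$.

**Lemma 3.** *Let $N\sim{\rm Poi}(\lambda)$ with $\lambda>0$. Set $b_d(\lambda)=\mathbb Eg_d(N)-\log\lambda$ and $\phi=g_d-\mathbb Eg_d(N)$. Then*
$$|b_d(\lambda)|\le3\log\Big(1+\frac1{(d+1)\lambda}\Big),\tag{13}$$
$$(1+\lambda)\mathbb E\phi(N)^2+\mathbb E[(N+1)\phi(N)^2]\lesssim1+\frac{8^d}{1+\lambda}.\tag{14}$$

*Proof.* See Appendix C. ∎

The bias bound grows only logarithmically as $\lambda\to0$, so (11) controls its sum without a ratio bound. The factor $8^d$ is harmful if a few symbols carry most of the $P$-mass that is rare under $Q$. We therefore leave such symbols uncorrected. From the pilot counts $M',N'$, compute
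$$K=3+\#\{i:M_i'>0\},\qquad d=\Big\lfloor\frac{\log K}{40}\Big\rfloor,$$
$$w_i=\frac{M'_i}{N'_i+1},\qquad H=\Big\{i:w_i>K^{-1/2}\sum_jw_j\Big\}.$$
Let $d_i=0$ for $i\in H$ and $d_i=d$ otherwise. Define
$$\widetilde D\triangleq\sum_{i:M_i>0}\frac{M_i}m\Big[g_{d_i}(M_i-1)-g_{d_i}(N_i)+\log\frac nm\Big].\tag{15}$$

**Proposition 2.** *For all real $m,n>0$ and all $(P,Q)\in\mathcal M_k$, $\mathbb E|\widetilde D-D|\lesssim\rho(P,Q)$.*

*Proof.* See Appendix D. ∎

Proposition 2 and Lemma 2 give Theorem 1(a). Together with Proposition 1, this gives Theorem 1(b).

## III. Minimax Quadratic Risk under Moment Constraints

The functions $x^\alpha$ and $x\log_+^\tau x$ are convex, and the constraint $P\le fQ$ is linear and preserved by channels. Hence the sets in Theorems 2 and 3 are stable. We will use Hölder's inequality together with
$$\|h\|_p\le\nu^{-1/(p\vee2)}\quad\text{if }0\le h\le1\text{ and }\mathbb Eh^2\le1/\nu.\tag{16}$$
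A *binary pair* is supported on two symbols and is specified by $(P_1,Q_1)$.

*Proof of Theorem 2.* Condition (7) holds with $\beta=\alpha$ if $\alpha<\infty$, and with $\beta=2$ if $mf\ge k\log k$. It remains to evaluate $\sup\rho$. Put $\gamma=1-1/\alpha$ and $x=f\epsilon_n\le1$.

Suppose first that $\alpha<\infty$. Since $\log_+y\le y^{\alpha-1}/(\alpha-1)$, taking $t=fx^{-1/\alpha}$ in (2) gives $B(\epsilon_n)\le x^\gamma/\gamma$. Markov's inequality gives
$$P(\ell>\log f+y)\le e^{-(\alpha-1)y},\qquad y\ge0,\tag{17}$$
so $V_m\le(\log f+\frac{\sqrt2}{\alpha-1})/\sqrt m$. If $\alpha\ge2$, then $\mathbb E_Qr^2\le f$ and $W_n\le\sqrt{f/n}$. If $\alpha<2$, then (16) gives $W_n\le(f/n)^\gamma\le x^\gamma$. The limiting bounds for $\alpha=\infty$ are immediate.

Conversely, the binary pair $(1,1/f)$ has $V_m=\log f/\sqrt m$ and $W_n=\sqrt{f/n}$. Next take $Q_1=\epsilon_n$ and $P_1=\max\{\epsilon_n,(1-2^{1-\alpha})x^\gamma\}$. For finite $\alpha$, either $P=Q$ or
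$$\mathbb E_Pr^{\alpha-1}\le(1-2^{1-\alpha})f^{\alpha-1}+1\le f^{\alpha-1}.$$
For $\alpha=\infty$, we have $r_1=f$. So this pair is in the set, and (11) gives $B(\epsilon_n)\ge P_1\log2$. All of these constants are uniform over $\alpha\ge2$. ∎

*Proof of Theorem 3.* By (17), every pair in $\mathcal M^\beta_{k,2}$ has $\|\ell\|_\tau\le\log2+C_\tau/(\beta-1)$. Thus (7) holds with $\beta$ depending only on $\tau$.

Let $u=\log(1/\epsilon_n)$, so that $1\le u\le\log n$. Taking $t=e^{u/2}$ gives $B(\epsilon_n)\le e^{-u/2}+(2/u)^{\tau-1}$. Splitting at $r=n^{1/4}$ gives $W_n\le n^{-1/4}+(4/\log n)^\tau$. Both bounds are $\lesssim_\tau u^{1-\tau}$. By (16), $V_m\le m^{-1/2}+m^{1/\tau-1}$.

Conversely, the binary pair $(v^{-\tau},v^{-\tau}e^{-v})$ is in the set for every $v\ge1$. For $v=2u$, (11) gives $B(\epsilon_n)\ge2^{-\tau}u^{1-\tau}$. For $v=m^{1/\tau}$, the indicator of the first symbol gives $V_m\ge m^{1/\tau-1}$. ∎

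## IV. Conclusion

The bounded-ratio rate is one instance of formula (8), and a single estimator attains that formula for all the constraints considered. One case is left open. If a stable set fails (7), which requires $m<k\log k$, and if $n>m$, we have not shown that the term $k/(m\log k)$ is necessary. The upper bound and the other four terms of the lower bound still hold in that case. The numerical constants were chosen for the proofs and have not been tuned for practice.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) The first two claims follow from (2). For $t>0$,
$$1+x_i/Q_i\le\max\{1,r_i/t\}(1+tx_i/P_i).$$
Hence $P_i\log(1+x_i/Q_i)\le P_i\log_+(r_i/t)+tx_i$, and summing proves (11). The last two claims follow by taking $x=\epsilon Q$ and $x=P$.

(b) For the first two claims, divide $h$ by $\sqrt c$. For the third, take $h\equiv m^{-1/2}$.

(c) If $P(\ell>0)\le1/m$, take $t=0$ and $h=\mathbf 1\{\ell>0\}$. Otherwise, by continuity, there is $t>0$ such that $h=1\wedge(\ell/t)$ has $\mathbb E_Ph^2=1/m$. Then $\mathbb E_P[\ell h]=t/m+\mathbb E_P(\ell-t)_+$ and $t/m=\sqrt{\mathbb E_P(\ell\wedge t)^2/m}$.

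(d) Call the sum $v^2$ and let $h_i=P_i/((1+nQ_i)v)$. Then $h_i\le1$, $\mathbb E_Qh^2\le1/n$ and $\mathbb E_Q[rh]=v$. ∎

*Proof of Lemma 2.* Independently draw ten ${\rm Poi}(m/20)$ block lengths for the $P$-sample and ten ${\rm Poi}(n/20)$ block lengths for the $Q$-sample. If the blocks do not fit in the available data, output $0$. Otherwise form five copies of $\widetilde D$ from disjoint blocks, with parameters $(m/20,n/20)$, and output their median.

For the analysis, extend both samples indefinitely, so that the five copies are always defined and independent. By Lemma 1, each has mean absolute error at most $C\rho$. The error of the median exceeds $t$ only if three of the five errors do, which has probability at most $10(C\rho/t)^3$. Integrating shows that the median has mean squared error $\lesssim\rho^2$.

By the Chernoff bound, the blocks fail to fit with probability at most $e^{-m/6}+e^{-n/6}$. Lemma 1 gives $D\le\sqrt mV_m$ and $D\le nB(1/n)\le nB(\epsilon_n)$. This event therefore contributes at most
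$$me^{-m/6}V_m^2+n^2e^{-n/6}B(\epsilon_n)^2\lesssim\rho^2.$$
Averaging over the block lengths gives a deterministic estimator $\hat D_{\rm opt}$, whose risk is no larger by Jensen's inequality. ∎

## Appendix B: Proof of Proposition 1

Fix $(P,Q)\in\mathcal C$ and write $R^*=R^*(\mathcal C)$. A *fragment* $(p_i,q_i)_{i<k}$ consists of the first $k-1$ coordinates of $(P\Gamma,Q\Gamma)$ for some channel $\Gamma$. When a distribution is specified only for $i<k$, its remaining mass is placed on $k$.

**Lemma 4.** *If $(p,q)$ is a fragment, $P_i'\le p_i/4$ and $Q_i'\ge q_i/4$ for $i<k$, and $Q_k'\ge5/8$, then $(P',Q')\in\mathcal C$.*

*Proof.* By redirecting part of each output to $k$, we may assume that $P'_i=p_i/4$. Then
$$(P',Q')=\tfrac14(P\Gamma,Q\Gamma)+\tfrac34(P^0,Q^0),$$
where $P^0$ is the point mass at $k$ and $Q^0$ is a distribution with $Q^0_k\ge1/2$. Thus $(P^0,Q^0)\in\mathcal M_{k,2}$, and stability applies. ∎

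### A. Bounds Using Le Cam's Two-Point Method

We use the following form of the method [12, Chapter 2]. If the data laws under two members of $\mathcal C$ have KL divergence at most a constant, then $\sqrt{R^*}$ is at least a constant times the difference of their values of $D$.

Binary pairs with $P_1\in[0.7,0.8]$ and $Q_1\in[0.5,0.6]$ belong to $\mathcal M_{k,2}$. Both partial derivatives of $D$ are bounded away from zero there. Moving $P_1$ by $0.1/\sqrt m$, or $Q_1$ by $0.1/\sqrt n$, gives
$$\sqrt{R^*}\gtrsim m^{-1/2}+n^{-1/2}.\tag{18}$$

Let $h$ attain (4), and relabel so that $P_ih_i$ is smallest at $i=k$. For $i<k$, set
$$P_i'=P_i/4,\qquad Q_i'=Q_i/4,\qquad Q_i''=Q_i(1+h_i/2)/4.$$
Both $(P',Q')$ and $(P',Q'')$ are in $\mathcal C$ by Lemma 4. Also $|Q'_k-Q''_k|\le1/(8\sqrt n)$ and $D(Q''\|Q')\le\chi^2(Q''\|Q')\le1/n$. Since $\log(1+h_i/2)\ge h_i/3$,
$$D(P'\|Q')-D(P'\|Q'')\ge W_n/24-n^{-1/2}.$$

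Next let $h$ attain (3) and vanish where $\ell$ does. Relabel so that $P_i\ell_ih_i$ is smallest at $i=k$. Define $P',Q'$ as before, and let $P''_i=P_i(1-h_i)/4$ for $i<k$. Then $(P'',Q')\in\mathcal C$, $|P'_k-P''_k|\le1/(4\sqrt m)$ and $\chi^2(P''\|P')\le1/m$. Moreover,
$$D(P'\|Q')-D(P''\|Q')\ge V_m/8-m^{-1/2}.$$
With (18), these bounds give $\sqrt{R^*}\gtrsim V_m+W_n$.

### B. Bounds Using Generalized Le Cam's Method

Fix an integer $\beta\ge8$. In this subsection, $c$ and $C$ denote positive constants depending only on $\beta$.

**Lemma 5.** *For each integer $J\ge1$, there are finitely supported laws $\pi_0,\pi_1$ of a variable $U\in[0,J^2]$ whose first $J$ moments agree, such that $\mathbb E_jU^\beta\le C$ for $j=0,1$, and*
$$(\mathbb E_1-\mathbb E_0)\log(y+U)\ge c\log(e/y)\quad(0<y\le1),\qquad(\mathbb E_0-\mathbb E_1)[U\log U]\ge c.$$

*Proof.* Let $\mathcal X=\{\frac12,\frac13,\dots,\frac1{\beta+2}\}\cup\{1,4,\dots,J^2\}$. Expand in partial fractions:
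$$F(z)\triangleq\frac1z\prod_{x\in\mathcal X}\frac x{z+x}=\sum_{x\in\mathcal X\cup\{0\}}\frac{\omega_x}{z+x}.$$
Here $\omega_0=1$, and $\omega_x=-\prod_{y\in\mathcal X\setminus\{x\}}\frac y{y-x}$ for $x\in\mathcal X$. Since $F(z)=O(z^{-J-2})$ at infinity, $\sum\omega_xx^l=0$ for $0\le l\le J$.

For $x=j^2$, the other squares contribute $\frac{2(J!)^2}{(J-j)!(J+j)!}\le2$ to $|\omega_x|$, and each of the $\beta+1$ small nodes contributes a factor at most $1/x$. So $|\omega_{j^2}|\le2j^{-2\beta-2}$. For the small nodes, $|\omega_x|\le C$, because $\prod_j(1-\frac1{2j^2})^{-1}$ converges. Hence $\sum|\omega_x|(1+x^\beta)\le C$.

Let $\pi_0$ and $\pi_1$ be the positive and negative parts of $\omega$, divided by their common mass, which lies in $[1,C]$. Using $\sum\omega_x=\sum\omega_xx=0$, integration gives
$$-\sum\omega_x\log(y+x)=\int_y^\infty F(z)\,dz,\qquad\sum\omega_xx\log x=\int_0^\infty zF(z)\,dz.$$
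Finally, $zF(z)\ge\exp(-e\sum_{x\in\mathcal X}1/x)\ge c$ on $(0,e]$. Both inequalities follow. ∎

For $\delta\in(0,1)$, take $J=\lceil\log_2(2k/\delta)\rceil$. For a sample size $\nu$ and $\eta\in(0,1/4]$, put $\kappa=\eta/(\nu\log k)$ and $\bar\epsilon=k\kappa$. Draw $U_1,\dots,U_{k-1}$ i.i.d. from $\pi_j$. Given a fixed distribution $b$, define
$$Y=\kappa\sum_{i<k}U_i,\qquad Z=\frac{b+\kappa(U_1,\dots,U_{k-1},0)}{1+Y}.\tag{19}$$
Then $\mathbb E_0Y=\mathbb E_1Y$, and $\|Y\|_4\le C\bar\epsilon$ under either prior.

**Lemma 6.** *If $\eta$ is small enough in terms of $\delta$, the laws of $\nu$ samples from $Z$ under the two priors are within total variation $\delta$.*

*Proof.* Let $A=16/\delta$. Given the $U_i$, draw independent Poisson counts with means $A\nu(1+Y)Z_i$. By Chebyshev's inequality, their total is below $\nu$ with probability at most $\delta/4$. Otherwise, random subsampling produces $\nu$ i.i.d. samples from $Z$. It therefore suffices to show that the two laws of the counts are within $\delta/2$.

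Under each prior the counts are independent. The $i$-th is the sum of a ${\rm Poi}(A\nu b_i)$ variable and, for $i<k$, an independent ${\rm Poi}(A\nu\kappa U_i)$ variable. The latter intensity is at most $\Lambda=A\nu\kappa J^2$, and $\Lambda\le J/(4e)$ for small $\eta$. Expand the Poisson probabilities in powers of the intensity. Terms of degree at most $J$ cancel, so the distance in each coordinate is at most
$$\sum_{l>J}(2\Lambda)^l/l!\le2^{-J}\le\delta/(2k).\qquad∎$$

Now consider any two priors on $\mathcal M_k$ that each give $\mathcal C$ probability at least $1-\delta$, and whose data laws are within total variation $\delta$. Let $T$ be $D$ minus a fixed constant, and suppose that $\mathbb E_jT^2\le\sigma^2$ for $j=0,1$. Then
$$2\sqrt{R^*}\ge|\mathbb E_0T-\mathbb E_1T|-2\sigma\sqrt{3\delta}.\tag{20}$$
To prove this, couple the experiments so that, with probability at least $1-3\delta$, the data agree and both pairs lie in $\mathcal C$. On this event, the two values of $T$ differ by at most the sum of the two errors of any estimator. On its complement, apply the Cauchy–Schwarz inequality.

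*1) Proof of $\sqrt{R^*}\gtrsim B(\epsilon_n)$.* Take $\beta=8$ and $\nu=n$, so that $\bar\epsilon=\eta\epsilon_n\le\eta$. Choose $t>0$ with
$$P(r>t)\le\bar\epsilon t\le P(r\ge t).$$
Select all symbols with $r_i>t$ and a fraction of those with $r_i=t$, so that the selected $P$-mass is $\bar\epsilon t$. Cut each selected part into as few equal pieces of $P$-mass at most $\kappa t$ as possible. There are between $k$ and $2k$ pieces.

A piece $(p,q)$ of symbol $i$ has $\kappa/q\ge r_i/t\ge1$. Hence the sum of $p\log(e\kappa/q)$ over all pieces is at least $\bar\epsilon t+\mathbb E_P\log_+(r/t)\ge B(\bar\epsilon)$. Keep the $k-1$ pieces with the largest summands. They form a fragment with $y_i\triangleq q_i/\kappa\in(0,1]$ and
$$G\triangleq\sum_{i<k}p_i\log(e/y_i)\ge B(\bar\epsilon)/4\ge\bar\epsilon/8.$$

Set $P'_i=p_i/4$ and $b_i=q_i$ for $i<k$, and use the random pair $(P',Z)$. Since $b_k\ge3/4$, Lemma 4 puts this pair in $\mathcal C$ whenever $Y\le1/5$. That event has probability at least $1-C\eta$. Let
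$$T=D(P'\|Z)-D(P'\|b)=\log(1+Y)-\frac14\sum_{i<k}p_i\log(1+U_i/y_i).$$
We have $0\le\log(1+U/y)\le\log(1/y)+U$, so $\|T\|_2\le CG$. Lemma 5 and $|\log(1+Y)-Y|\le Y^2/2$ give
$$\mathbb E_0T-\mathbb E_1T\ge cG-C\bar\epsilon^2\ge(c-8C\eta)G.$$
Choose $\delta$ small, and then $\eta$ small. Lemma 6 and (20) yield $\sqrt{R^*}\gtrsim G\ge\eta B(\epsilon_n)/4$.

*2) Proof of $\sqrt{R^*}\gtrsim_\beta\epsilon_m$.* Increasing $\beta$ weakens (7), so we may take $\beta$ to be an integer at least 8. Let $\nu=m$, so that $\bar\epsilon=\eta\epsilon_m\le\eta$. We will choose $\delta$, then $\eta$, then $k_0$, all depending only on $\beta$.

If $k<k_0$ or $m>k^2$, the claim follows from (18). Otherwise, for $k_0$ large enough,
$$|\log(4\bar\epsilon)|\le\log(k\log k/\eta)\le\sqrt k.\tag{21}$$
Let $b$ be the point mass at $k$, let $Q'_i=1/(4k)$ for $i<k$, and use the pair $(Z,Q')$. Its last ratio is at most $4/3$. For small $\eta$, the others satisfy $r_i\le4\bar\epsilon U_i\le4\bar\epsilon J^2\le k\log k/m$. Moreover,
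$$\sum_iQ'_ir_i^\beta\le(4/3)^{\beta-1}+\frac1{4k}\sum_{i<k}(4\bar\epsilon U_i)^\beta.$$
By Markov's inequality, this is at most $2^{\beta-1}$ with probability at least $1-C\eta$. In that case the pair lies in $\mathcal C$ by (7).

Put $X=\kappa\sum_{i<k}U_i\log U_i$ and $D_0=\log(1/Q'_k)\le1$. Then
$$D(Z\|Q')=\frac{X+Y\log(4\bar\epsilon)+D_0}{1+Y}-\log(1+Y)=D_0+X+aY+\Delta,$$
where $a=\log(4\bar\epsilon)-D_0-1$ and $|\Delta|\le|X|Y+|a|Y^2$. Since $\beta\ge8$, we have $\|X\|_4\le C\bar\epsilon$. Thus $\|\Delta\|_2\le C\bar\epsilon^2\log(1/\bar\epsilon)$.

Let $T=X+a(Y-\mathbb EY)+\Delta$. The standard deviation of $Y$ is at most $C\bar\epsilon/\sqrt k$, so (21) gives $\|T\|_2\le C\bar\epsilon$. By Lemma 5,
$$\mathbb E_0T-\mathbb E_1T\ge c\bar\epsilon-C\bar\epsilon^2\log(1/\bar\epsilon).$$
For small $\delta$ and $\eta$, Lemma 6 and (20) give $\sqrt{R^*}\gtrsim_\beta\epsilon_m$. ∎

## Appendix C: Proof of Lemma 3

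The function $\mathbb E\psi(N+1)$ equals $\psi(1)$ at $\lambda=0$ and has derivative $\mathbb E\frac1{N+1}=(1-e^{-\lambda})/\lambda$. The standard formula for the exponential integral therefore gives
$$\mathbb E\psi(N+1)=\log\lambda+e^{-\lambda}\int_0^\infty\frac{e^{-u}}{\lambda+u}\,du.$$
By (12) and the identity $\sum_{j<l}(-\lambda)^ju^{l-1-j}=\frac{u^l-(-\lambda)^l}{u+\lambda}$,
$$\mathbb Ec_d(N)=e^{-\lambda}\int_0^\infty\frac{e^{-u}}{\lambda+u}\Big(1-\frac{L_d(\lambda)}{L_d(-u)}\Big)du.$$
Subtracting, we obtain
$$b_d(\lambda)=e^{-\lambda}L_d(\lambda)\int_0^\infty\frac{du}{(\lambda+u)e^uL_d(-u)}.$$
It is classical that $|L_d(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ [13, (7.21.3)]. The Taylor coefficients of $e^uL_d(-u)$ are nonnegative and begin with $1$, $d+1$, $(d+1)(d+2)/4$. Hence $e^uL_d(-u)\ge(1+(d+1)u/2)^2$. With $y=(d+1)\lambda/2$, splitting the integral below at $v=1$ gives
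$$|b_d(\lambda)|\le\int_0^\infty\frac{dv}{(y+v)(1+v)^2}\le\log\Big(1+\frac1y\Big)+\frac1{2(y+1)}\le\frac32\log\Big(1+\frac1y\Big).$$
This implies (13).

Since $L_d(-u)\ge1$, (12) gives $|c_d(j)|\le2^d\mathbf 1\{j<d\}$. Also $\mathbb P(N<d)\le2^d\,\mathbb E2^{-N}=2^de^{-\lambda/2}$ and $\mathbb E(N+1)^{-2}\le\min\{1,2/\lambda^2\}$. Therefore
$$\mathcal E\triangleq\lambda\mathbb E[(g_d(N+1)-g_d(N))^2]\lesssim\frac1{1+\lambda}+\frac{8^d}{(1+\lambda)^2}.$$
The Poisson Poincaré inequality [14] states that $\mathbb E\phi(N)^2\le\mathcal E$. It follows that
$$\mathbb E[(N+1)\phi(N)^2]=\mathbb E\phi(N)^2+\lambda\mathbb E\phi(N+1)^2\le(3+2\lambda)\mathcal E.$$
This proves (14). ∎

## Appendix D: Proof of Proposition 2

Let $\mathcal F$ be generated by the pilot counts. Put
$$s=\mathbb EK=3+\sum_i(1-e^{-\mu_i}),\qquad\sigma=\log s,\qquad L=\log(k+3).$$
Then $1\le\sigma\le L$. Since ${\rm Var}\,K\le s$, we have $\mathbb P(K<s/2)\le4/s$. If $K\ge s/2$, then $\sigma\le80(d+1)$. Also $8^d\le K^{1/16}$. These facts and Jensen's inequality give
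$$\mathbb E\frac\sigma{d+1}\lesssim1,\qquad\mathbb E8^d\le s^{1/16}.\tag{22}$$

Write $\widetilde D-D=T_1+T_2+T_3-T_4$, where
$$T_1=\sum_i\frac{M_i}m\big[b_{d_i}(\mu_i)-b_{d_i}(\lambda_i)\big],\qquad T_2=\sum_i\Big(\frac{M_i}m-P_i\Big)\log r_i,$$
$$T_3=\sum_{i:M_i>0}\frac{M_i}m\big[g_{d_i}(M_i-1)-\log\mu_i-b_{d_i}(\mu_i)\big],$$
$$T_4=\sum_i\frac{M_i}m\big[g_{d_i}(N_i)-\log\lambda_i-b_{d_i}(\lambda_i)\big].$$

### A. Bounds on the Bias

Define
$$S=\sum_iP_i\Big[\log\Big(1+\frac1{\sigma\mu_i}\Big)+\log\Big(1+\frac1{\sigma\lambda_i}\Big)\Big].$$
We claim that
$$S+\frac s{m\sigma}\lesssim\epsilon_m+B(\epsilon_n).\tag{23}$$
First, $s/\sigma\le(k+3)/L\lesssim k/\log k$, which handles the second term. At most $2s$ symbols have $\mu_i\ge1$. By (11), they contribute at most $\frac{2s}{m\sigma}+B(\frac{2s}{n\sigma})$ to $S$.

The remaining symbols have total $P$-mass at most $2s/m$. Using $\log(1+\frac1{\sigma y})\le\log(1+\frac1{Ly})+\log\frac L\sigma$ and (11), their contribution is at most
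$$\frac k{mL}+B\Big(\frac k{nL}\Big)+\frac{4s}m\log\frac L\sigma.$$
With $v=L-\sigma$, we have
$$s\log\frac L\sigma\le\frac{sv}\sigma\le\frac{k+3}L\,e^{-v}v(1+v)\lesssim\frac k{\log k}.$$
This proves (23).

Now apply (13), and use $\log(1+cx)\le(1+c)\log(1+x)$ outside $H$ and (11) on $H$. This gives
$$\mathbb E[|T_1|\mid\mathcal F]\le3\Big(1+\frac\sigma{d+1}\Big)S+\frac{3|H|}m+3B\Big(\frac{|H|}n\Big).$$
By construction, $|H|\le\sqrt K\le\sqrt{k+3}\lesssim k/\log k$. Hence (22) and (23) imply $\mathbb E|T_1|\lesssim\epsilon_m+B(\epsilon_n)$.

### B. Bounds on the Fluctuations

Take $t$ from Lemma 1(c), and write
$$\log r=(\ell\wedge t)+(\ell-t)_+-\log_+(1/r).$$
In $T_2$, bound the first and third parts by their standard deviations and the second by the triangle inequality. Since $\sum_{r_i<1}Q_ir_i\log^2r_i\le1$, we get $\mathbb E|T_2|\le2V_m+m^{-1/2}$.

Put $a_i=P_i/(1+\lambda_i)$ and $\theta=\sum_ia_i+s/m$. The Poisson identity $\mathbb E[Mg(M-1)]=\mu\mathbb Eg(M)$ shows that the summands of $T_3$ are centered given $\mathcal F$. So are those of $T_4$. Within each sum, the summands are conditionally independent. The same identity, (14), and $\mu/(1+\mu)\le1-e^{-\mu}$ give
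$$\mathbb E[T_3^2\mid\mathcal F]\lesssim\sum_i\frac{\mu_i}{m^2}\Big(1+\frac{8^d}{1+\mu_i}\Big)\le\frac1m+\frac{8^ds}{m^2},$$
$$\mathbb E[T_4^2\mid\mathcal F]\lesssim\sum_i\Big(P_i^2+\frac{P_i}m\Big)\Big(\frac1{1+\lambda_i}+\frac{8^{d_i}}{(1+\lambda_i)^2}\Big).$$
By Lemma 1(d) and $\theta/m\le\theta^2/s$,
$$\mathbb E[T_3^2+T_4^2\mid\mathcal F]\lesssim\frac1m+W_n^2+8^d\Big(\frac{\theta^2}s+\sum_{i\notin H}a_i^2\Big).\tag{24}$$

We next show that
$$\mathbb E\sum_{i\notin H}a_i^2\lesssim s^{-1/8}\theta^2.\tag{25}$$
Symbols with $a_i\le s^{-1/4}\theta$ contribute at most $s^{-1/4}\theta^2$. Fix any other symbol $i$, so that $\mu_i\ge ma_i\ge s^{3/4}$. Note also that $\mathbb E\sum_jw_j\le2m\theta$. Consider the events
$$K\ge\frac s2,\qquad M_i'\ge\frac{\mu_i}2,\qquad N_i'+1\le\frac{s^{1/8}(1+\lambda_i)}4,\qquad\sum_jw_j\le s^{1/8}m\theta.$$
Each fails with probability at most $4s^{-1/8}$, by Chebyshev's inequality for the first two and Markov's inequality for the last two. When all four hold,
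$$w_i\ge2s^{-1/8}ma_i>2s^{-3/8}m\theta>K^{-1/2}\sum_jw_j,$$
so $i\in H$. Thus $\mathbb P(i\notin H)\le16s^{-1/8}$, and (25) follows from $\sum_ia_i^2\le\theta^2$.

Take square roots in (24), and apply the Cauchy–Schwarz inequality with (22) and (25). This gives
$$\mathbb E|T_3|+\mathbb E|T_4|\lesssim m^{-1/2}+W_n+s^{-1/32}\theta.$$
Finally, $a_i\le P_i\log(1+1/\lambda_i)\le\sigma P_i\log(1+\frac1{\sigma\lambda_i})$ and $s^{-1/32}\lesssim1/\sigma$. By (23),
$$s^{-1/32}\theta\lesssim S+\frac s{m\sigma}\lesssim\epsilon_m+B(\epsilon_n).$$
Adding the bounds on $T_1,\dots,T_4$ proves the proposition. ∎
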